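# WHEN UNIVERSAL PRIVACY IS DIFFERENTIAL PRIVACY: THE SAFE RELEASES ON A FINITE SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A release is universally safe if it is at least as private, for every attribute and attacker, as each release that meets a utility target. Among releases built from a task's decision classes, the safe ones were known for two classes. For three or more, the known result was a range of targets at which all of them are constant. We describe the safe releases on any finite state space, for losses such as lost mutual information or Bayes risk. If the loss budget exceeds the cost of merging two states, only constants are safe. For smaller positive budgets, a release is safe exactly when it can be simulated from every state-dependent erasure within the budget. For estimation losses this condition *is* differential privacy. With $m$ equally likely states, being as private as every estimator of error at most $e^{-\varepsilon}/m$ is equivalent to $\varepsilon$-local differential privacy. For mutual information and $m\ge3$ balanced deterministic labels, we obtain the exact price of universality outside a window of width about $(\log m)/m^2$ next to sufficiency. For any fixed deterministic label distribution, safety at a small information budget $\Delta$ costs $m(m-1)\Delta\log\log(1/\Delta)+O(\Delta)$.

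## 1 INTRODUCTION

Anonymous (2027) asks for a release that is as private as all sufficiently useful alternatives at once. That paper shows that such a release cannot itself meet an intermediate mutual-information target, and then studies how much utility it must give up. Against releases built from the decision classes, it solves the binary case. With more classes, it proves that nothing survives below a threshold, and leaves the range between that threshold and sufficiency undetermined.

The binary solution relies on the lattice structure of two-state experiments. That structure is lost with more states (Bertschinger & Rauh, 2014), so there need not be a single best safe release to compute. One can still ask for the whole set:

> *Which releases are universally safe, and how useful can they be?*

The answer turns out to involve a familiar object. The definition of safety mentions no neighbouring inputs, likelihood ratios or privacy parameter. Yet when utility is accuracy, the safe releases are exactly the differentially private ones, and the accuracy target determines $\varepsilon$.

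**Contributions.** All spaces are finite. A *state* is a decision class or, when all encoders compete, an input.

1. **An exact test** (Theorem 1). For positive budgets up to the cost of the cheapest merge of two states, it suffices to compare with erasures. Beyond that cost, safe releases are constant.
2. **Differential privacy from universality** (Theorem 2). For estimation losses in the same range, safety is equivalent to a system of likelihood-ratio bounds. Every metric differential privacy constraint arises this way. For mutual information, safety lies between two levels of local privacy that agree to first order as the budget vanishes.
3. **The exact multiclass price** (Theorem 3). For $m\ge3$ balanced deterministic labels, outside a narrow window next to sufficiency, the best safe utility has a closed form. With ten classes, being as private as every label code that keeps $98.5\%$ of the information leaves about $27\%$.
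4. **The approach to sufficiency** (Theorem 4). For deterministic labels, the price has a $\log\log$ singularity whose coefficient depends only on the number of classes.

Explicit constants are in Appendix A and proofs in Appendix B.

## 2 RELATED WORK

**Common garblings of a family.** The safety notion and the price of universality are due to Anonymous (2027), building on Blackwell (1953). The closest results are that paper's Theorem 5, which treats two classes, and its Theorem 4, which gives the multiclass collapse. Our collapse proof adapts its idea of tilting a merge. Earlier, Liu et al. (2013) studied the best channel degraded from all binary-input symmetric channels of a given capacity. Erasure-type channels are extremal in both works. We prove that they suffice for any number of states. The equivalence between simulation from a single erasure channel and Doeblin minorisation is classical; see Makur & Singh (2023). Makur & Polyanskiy (2018) give criteria for simulation from a single symmetric channel.

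**Differential privacy and the Blackwell order.** Differential privacy (Dwork et al., 2006), restricted to a pair of inputs, means being a garbling of one extremal mechanism (Kairouz et al., 2016; Dong et al., 2022). That extremal mechanism is itself private. Our comparison channels need not be private at all: they are constrained only to be accurate. Metric privacy is due to Chatzikokolakis et al. (2013). Stadler et al. (2024) study a different attribute-free requirement, least privilege, and its conflict with utility. We use the theorem of Wang et al. (2016) on the maximal mutual information under local privacy. Our contribution there is to prove that their optimal mechanism is universally safe.

## 3 PRELIMINARIES

**States and releases.** There are $m\ge2$ states with prior $w>0$. A release is a stochastic matrix $R$ with rows $R_1,\dots,R_m$ and finitely many columns. We write $R\preceq Z$ if $R=ZK$ for a stochastic matrix $K$. This holds exactly when no attribute, possibly randomised, is easier to guess from $R$ than from $Z$ (Blackwell, 1953; Anonymous, 2027, Proposition 1). A release is *constant* if its rows are equal. It is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $R_j\ge e^{-\varepsilon}R_i$ entrywise for all $i,j$.

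**Losses.** A *loss* has the form
$$L(Z)=\sum_{z\text{ column of }Z}G(z),$$
where $G:\mathbb R_+^m\to\mathbb R$ is continuous, concave, positively homogeneous, and zero at each basis vector $e_i$. Such a $G$ is superadditive, nonnegative and nondecreasing. We use two examples.

- *Information loss.* State $j$ induces a law $p_j$ of a finite decision $Y$, and $I$ is the information that the state carries about $Y$. Then $L(Z)=I-I(Z;Y)$ comes from $G(z)=\sum_jw_jz_j\,\mathrm{KL}(p_j\|p_z)$, where $p_z\propto\sum_jw_jz_jp_j$.
- *Estimation loss.* Reporting $i$ in state $j$ costs $\ell(j,i)>0$ for $i\neq j$, and $\ell(j,j)=0$. The Bayes risk comes from $G(z)=\min_i\sum_jw_j\ell(j,i)z_j$.

**Definition 1** (Safety; merge cost). $R$ is *$\Delta$-safe* if $R\preceq Z$ for every $Z$ with $L(Z)\le\Delta$. The *merge cost* is $\Delta_*=\min_{i\ne j}G(e_i+e_j)$.

For information loss, let $U(\Delta)$ be the supremum of $I(R;Y)$ over $\Delta$-safe releases. If the states are the decision classes, this is $U^\star_\pi(I-\Delta)$ in the notation of Anonymous (2027). If they are the inputs, it is $U^\star(I-\Delta)$. Labels are *deterministic* when $Y$ is the state.

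**Erasures.** For $u\in[0,1]^m$, the release $E_u$ outputs a blank with probability $u_j$ in state $j$, and otherwise outputs $j$. Its loss is $G(u)$. We have $R\preceq E_u$ exactly when some probability vector $Q$ satisfies $R_j\ge u_jQ$ for all $j$. For $u\neq0$ this says
$$\mathsf D_R(u):=\sum_{o}\ \min_{j:\,u_j>0}\frac{R_j(o)}{u_j}\ \ge\ 1, \tag{1}$$
where $o$ ranges over the outputs of $R$.

Logarithms are natural. We write $g(t)=(1+t)\log(1+t)-t\log t$, an increasing function.

## 4 CONTRIBUTIONS: THE STRUCTURE OF SAFE RELEASES

### 4.1 ERASURES DECIDE SAFETY

**Theorem 1** (Erasure test). *Consider any loss.*

*(a) If $0<\Delta\le\Delta_*$, then $R$ is $\Delta$-safe if and only if (1) holds for every nonzero $u\in[0,1]^m$ with $G(u)\le\Delta$.*

*(b) If $\Delta>\Delta_*$, only constant releases are $\Delta$-safe.*

An erasure has one ambiguous output. A general competitor has many, and their simulators compete for the same probability mass of $R$. The proof first reduces to a competitor with one output per state and at most one extra output. It then chooses a simulator for the extra output so that the remaining linear system has a nonnegative solution.

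### 4.2 SAFETY AS DIFFERENTIAL PRIVACY

**Theorem 2** (Differential privacy).

*(a) For an estimation loss and $0<\Delta\le\min_{i\neq j}w_j\ell(j,i)$, a release is $\Delta$-safe if and only if*
$$R_j\ \ge\ \frac{\Delta}{w_j\,\ell(j,i)}\,R_i\qquad\text{for all }i\ne j .$$

*(b) For $\varepsilon>0$, a release is $\varepsilon$-LDP if and only if it can be simulated from every estimator that is correct with probability at least $e^\varepsilon/(1+e^\varepsilon)$ in each state.*

*(c) For information loss and $0<\Delta\le\Delta_*$,*
$$\log\frac{\Delta_*}{\Delta}\text{-LDP}\ \Longrightarrow\ \Delta\text{-safe}\ \Longrightarrow\ \log\frac1{g^{-1}(\Delta)}\text{-LDP}.$$
*For a fixed task, both levels are $(1+o(1))\log(1/\Delta)$ as $\Delta\to0$.*

In (a), a uniform prior, the 0–1 loss and $\Delta=e^{-\varepsilon}/m$ give $\varepsilon$-LDP. A uniform prior, the costs $\ell(j,i)=e^{\mathrm{dist}(i,j)}$ for $i\ne j$, and $\Delta=1/m$ give metric privacy for any metric. Taking $\varepsilon$ times the Hamming distance on databases gives ordinary $\varepsilon$-differential privacy. Part (b) involves no prior, and its threshold does not depend on $m$.

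Two by-products sharpen the collapse results of Anonymous (2027). Against codes of the decision classes, $U(\Delta)>0$ for $\Delta<\Delta_*$, because randomised response at level $\log(\Delta_*/\Delta)$ is safe. So the merge bound in that paper's Theorem 4 cannot be improved. Against all encoders, a single pair of decision-equivalent inputs gives $\Delta_*=0$. Then $U(\Delta)=0$ for every $\Delta>0$, without the finite-population margin of its Theorem 2(b).

### 4.3 THE EXACT PRICE FOR BALANCED LABELS

**Theorem 3** (Exact price). *Take information loss with $m\ge3$ equally likely deterministic labels. If $\Delta=g(t)/m$ with $1/m\le t\le1$, then*
$$U(\Delta)=\max_{1\le k\le m}J_k(t),\qquad J_k(t)=\log\frac{m}{k+(m-k)t}-\frac{(m-k)\,t\log(1/t)}{k+(m-k)t}.$$
*A subset-selection mechanism attains this value. For $\Delta>g(1)/m$, $U(\Delta)=0$.*

The theorem covers all budgets except those below $g(1/m)/m\sim(\log m)/m^2$. In the range $1/m\le t\le1$, safety implies $\log(1/t)$-LDP, and it costs no more information than that constraint does alone.

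### 4.4 THE APPROACH TO SUFFICIENCY

**Theorem 4** (Critical behaviour). *Take information loss with $m\ge2$ deterministic labels and any fixed prior $w>0$. As $\Delta\to0$,*
$$I-U(\Delta)=m(m-1)\,\Delta\log\log\frac1\Delta+O(\Delta).$$

A competitor can spend its budget confusing any ordered pair of labels, at any likelihood ratio. A safe release must provide for all these choices. The pairs give the factor $m(m-1)$. The scales of the ratio give a harmonic sum with about $\log(1/\Delta)$ terms.

## 5 A WORKED EXAMPLE

Table 1 evaluates Theorem 3 for ten balanced classes, the label distribution of CIFAR-10. Anonymous (2027) shows that the safe utility is zero for targets below $94.0\%$ of the label information. It recovers slowly above that point.

| $t$ | target $(I-\Delta)/I$ | best $k$ | safe utility $U(\Delta)/I$ |
|---|---|---|---|
| 1 | 93.98% | any | 0 |
| 0.5 | 95.85% | 4 | 2.6% |
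| 0.2 | 97.65% | 3 | 13.4% |
| 0.1 | 98.54% | 2 | 26.7% |

Table 1: **Best safe utility against codes of ten balanced labels.**

## 6 DISCUSSION

**A reading of $\varepsilon$.** Theorem 2(b) expresses a privacy parameter as an accuracy. For example, $(\log 99)$-LDP means leaking no more, about any attribute, than *any* reporter who is right at least $99\%$ of the time in each state, however that reporter arranges its errors.

**Scope.** Nonconstant safe releases exist only within the merge cost, which is small when there are many states. The results do not contradict the impossibility theorem of Anonymous (2027), since our safe releases fall short of the competitors' utility. The equivalence with differential privacy is proved for estimation criteria. For mutual information, the exact description is Theorem 1. We do not give a closed form for the price with unbalanced labels, or for balanced labels with $\Delta<g(1/m)/m$.

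## 7 CONCLUSION

On a finite space, the merge cost separates two regimes of universal privacy. Above it, nothing can be released. Below it, erasures determine the safe releases, and for estimation losses these are exactly the differentially private ones.

## A FULL STATEMENTS

**Notation.** For $x\in\mathbb R_+^m$, let $\Gamma(x)=\sum_jx_j\log(\|x\|_1/x_j)$, so that $g(t)=\Gamma(1,t)$. For deterministic labels, $G(u)=\Gamma(w_1u_1,\dots,w_mu_m)$. For $0<t\le1$,
$$t\log(e/t)\le g(t)\le t\log(4/t). \tag{2}$$
The *$k$-subset mechanism* outputs a $k$-element set $A$ of labels. In state $j$, the probability of $A$ is proportional to $1$ if $j\in A$ and to $t$ otherwise.

**Cited result** (Wang et al., 2016, Theorem 2.1). Let $t=e^{-\varepsilon}<1$, $d=1-t$ and $\kappa=mt(\varepsilon-d)/d^2$. For a uniform state, the largest mutual information of an $\varepsilon$-LDP release is $\max_kJ_k(t)$. The $k$-subset mechanism attains it for some $k\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$.

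**Theorem 3 (full).** For $m\ge3$ and $1/m\le t<1$, this optimal mechanism is $(g(t)/m)$-safe.

**Theorem 4 (explicit lower bound).** With $w_{\min}=\min_jw_j$ and $0<\Delta\le w_{\min}/(4m)$,
$$I-U(\Delta)\ \ge\ m(m-1)\Delta\Big[\log\log\frac{4w_{\min}}\Delta-\log\log(16m)\Big].$$

## B PROOFS

We repeatedly use one consequence of (1):
$$R\preceq E_{e_i+te_j}\quad\Longleftrightarrow\quad R_j\ge tR_i\qquad(i\neq j,\ 0\le t\le1). \tag{3}$$
Indeed, $u_i=1$ forces $Q=R_i$.

**Proof of Theorem 1(b).** Let $G(e_i+e_j)<\Delta$ and let $R$ be safe. By (3), $R_i=R_j$. Fix $l\notin\{i,j\}$. Let $Z$ report every state other than $j$ truthfully, and report $j$ as $i$ with probability $1-\eta$ and as $l$ with probability $\eta$. Its loss is $G(e_i+(1-\eta)e_j)+G(e_l+\eta e_j)$, which is below $\Delta$ for small $\eta>0$. Then $R\preceq Z$ gives $R_j=(1-\eta)R_i+\eta R_l$, so $R_l=R_i$. □

**Proof of Theorem 1(a).** Necessity holds because $L(E_u)=G(u)$. For sufficiency, suppose that $R$ passes every erasure test and that $L(Z)\le\Delta$.

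*Step 1: normalisation.* For fixed alphabets, the set $\{Z:R\preceq Z\}$ is closed. After adding $m$ zero columns, $Z$ is a limit of the releases $[(1-\eta)Z\mid\eta\,\mathrm{Id}]$, whose loss is below $\Delta$. Each of these is a limit of matrices with positive entries and loss below $\Delta$. We may therefore assume that $Z$ has positive entries and $L(Z)<\Delta$. Decreasing $\Delta$ slightly and rescaling $G$, we obtain
$$L(Z)\le\Delta=1<\Delta_*.$$

For $i\ne j$, let $\theta_{ji}$ be the largest $t$ with $G(e_i+te_j)\le1$. Then $0<\theta_{ji}<1$ and $G(e_i+\theta_{ji}e_j)=1$. By (3), every column of $R$ lies in the convex cone
$$\mathcal C=\{r\in\mathbb R^m_+:\ r_j\ge\theta_{ji}r_i\text{ for all }i\ne j\}.$$
This cone contains the all-ones vector $\mathbf 1$.

*Step 2: at most $m+1$ outputs.* Let $z^a$ be the columns of $Z$. Consider the bounded polytope of weights $\alpha\ge0$ with $\sum_a\alpha_az^a=\mathbf 1$ and $\sum_a\alpha_aG(z^a)\le1$. Each vertex has at most $m+1$ nonzero entries and defines a release with columns $\alpha_az^a$.

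Write the all-ones weights as a convex combination $\sum_n\mu_n\alpha^n$ of vertices. If $K^n$ simulates $R$ from the $n$-th vertex release, then the rows $K_a=\sum_n\mu_n\alpha^n_aK^n_a$ simulate $R$ from $Z$. So we may assume that $Z$ has at most $m+1$ columns, all positive.

*Step 3: one output per state.* Say that state $i$ *owns* a column $z$ if $G(z)\le z_i$. Every state owns a column, since otherwise $L(Z)>\sum_az^a_i=1$. No column has two owners, since $G(z)\ge\min(z_i,z_j)\Delta_*>\min(z_i,z_j)$. Hence at most one column is unowned.

If $i$ owns $z$, then
$$\sigma:=\sum_{j\ne i}z_j/\theta_{ji}\ \le\ G(z). \tag{4}$$
To see this, scale so that $z_i=1$, and hence $G(z)\le1$. Then $z$ is a convex combination of the points $e_i+\sigma\theta_{ji}e_j$. If $\sigma>1$, then $G>1$ at each of these points, which contradicts concavity. So $\sigma\le1$, and concavity gives $G\ge\sigma$ at each point and therefore at $z$.

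Add up the columns owned by each state. This garbles $Z$ into a release $[M\mid v]$. Here $M$ is a positive $m\times m$ matrix whose $i$-th column collects those owned by $i$. The vector $v$ is the unowned column, or $0$ if there is none. It suffices to simulate $R$ from $[M\mid v]$. Put
$$b_j=\sum_{i\ne j}M_{ji},\qquad \beta_j=\sum_{i\ne j}\frac{M_{ji}}{\theta_{ji}}>b_j .$$
By (4), $\sum_j\beta_j+G(v)\le1$. Also $v_j\le G(v)$ for all $j$.

Let $c$ be a supergradient of $G$ at $v$, or at $\mathbf 1$ if $v=0$. By homogeneity, $G(u)\le c\cdot u$ for all $u\geq0$, with equality at $v$. Set $s_j=\beta_j+c_jv_j>0$. Then
$$c\ge0,\qquad c_i+\theta_{ji}c_j\ge1,\qquad \sum_js_j\le1. \tag{5}$$
Since $M_{ii}=1-v_i-b_i>1-v_i-\beta_i$, we have, for $i\ne j$,
$$M_{ii}-\beta_j>0,\qquad M_{ii}-\beta_j>c_j(v_j-\theta_{ji}v_i). \tag{6}$$
The first inequality uses $v_i\le G(v)\le1-\beta_i-\beta_j$. The second follows from
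$$M_{ii}+c_j\theta_{ji}v_i>1-v_i-\beta_i+(1-c_i)v_i=1-s_i\ge s_j.$$

*Step 4: a boundary claim.* Let $k\in\mathbb R_+^m$ and $q\ge0$ be not both zero, and suppose that $r=Mk+qv\in\mathcal C$. We claim that
$$k_j=0\quad\Longrightarrow\quad c_j(Mk)_j<\beta_jq,\quad\text{equivalently}\quad c_jr_j<s_jq. \tag{7}$$
This is clear if $k=0$. Otherwise let $\lambda=\max_{i\ne j}\theta_{ji}k_i>0$, attained at $i$. Then $(Mk)_j\le\beta_j\lambda$, and
$$\beta_j\lambda+v_jq\ \ge\ r_j\ \ge\ \theta_{ji}r_i\ \ge\ M_{ii}\lambda+\theta_{ji}v_iq.$$
With $\xi=v_j-\theta_{ji}v_i$, this reads $(M_{ii}-\beta_j)\lambda\le\xi q$. The first inequality in (6) forces $\xi>0$, and the second then gives $c_j\lambda<q$. Hence $c_j(Mk)_j\le c_j\beta_j\lambda<\beta_jq$.

*Step 5: the case where $s_j\le c_j$ for all $j$.* Put $u_j=s_j/c_j\in(0,1]$. Then $G(u)\le c\cdot u\le1$, so some probability vector $Q$ satisfies $s_jQ\le c_jR_j$ for all $j$. Consider the convex cone
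$$\mathcal P=\{(k,q)\in\mathbb R^m\times\mathbb R_+:\ r=Mk+qv\in\mathcal C,\ \ s_jq\le c_jr_j\text{ for all }j\}.$$
It contains $(\mathbf 1,1)$.

Every point of $\mathcal P$ has $k\ge0$. Otherwise, adding a suitable positive multiple of $(\mathbf 1,1)$ gives a point of $\mathcal P$ with $k\ge0$, $q>0$ and some $k_j=0$, which contradicts (7). In particular $M$ is invertible, since $Mk=0$ puts both $(k,0)$ and $(-k,0)$ in $\mathcal P$.

Define $K=M^{-1}(R-vQ)$. For each output $o$, the pair $(K(\cdot,o),Q(o))$ lies in $\mathcal P$, so $K\ge0$. Also $K\mathbf 1=M^{-1}(\mathbf 1-v)=\mathbf 1$. Thus $R=MK+vQ$ is a garbling of $[M\mid v]$.

*Step 6: the case where $c_l<s_l$ for some $l$.* Here $c_l<1$ and $c_l(1-v_l)<\beta_l$. Define a probability vector $a$ by
$$a_i=\frac{c_lM_{li}}{\beta_l}\quad(i\ne l),\qquad a_l=1-\frac{c_lb_l}{\beta_l}.$$
The square stochastic matrix $M'=M+va^{\top}$ is a garbling of $[M\mid v]$. We show that $M'k\in\mathcal C$ implies $k\ge0$. As in Step 5, $M'$ is then invertible, and $M'^{-1}R$ is the required stochastic matrix.

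Suppose the implication fails. Adding a positive multiple of $\mathbf 1$, we get $k\ge0$ with some $k_j=0$, where $r=M'k\in\mathcal C$ is strictly positive. In particular $k\ne0$. Put $q=a\cdot k$ and $N=\sum_{i\ne l}M_{li}k_i$. Then
$$r=Mk+qv,\qquad q=\frac{c_l}{\beta_l}N+a_lk_l .$$
If $j=l$, then $\beta_lq=c_l(Mk)_l$, which contradicts (7).

Suppose $j\ne l$. We first check that $(1-s_l)q\le(1-c_l)r_l$. After subtracting $(1-c_l)v_lq$, this becomes
$$(1-\beta_l-v_l)\Big(\frac{c_l}{\beta_l}N+a_lk_l\Big)\le(1-c_l)(N+M_{ll}k_l).$$
The comparison of the coefficients of $N$ is equivalent to $c_l(1-v_l)\le\beta_l$. For the coefficients of $k_l$, we need
$$(1-\beta_l-v_l)(1-c_lb_l/\beta_l)\le(1-c_l)(1-v_l-b_l).$$
Both sides are affine in $b_l\in[0,\beta_l]$. They are equal at $b_l=\beta_l$, and at $b_l=0$ the inequality is again $c_l(1-v_l)\le\beta_l$. Now (5) gives
$$c_jr_j\ \ge\ c_j\theta_{jl}r_l\ \ge\ (1-c_l)r_l\ \ge\ (1-s_l)q\ \ge\ s_jq,$$
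which contradicts (7). □

**Proof of Theorem 2.** (a) For an estimation loss, $\Delta_*=\min_{i\ne j}w_j\ell(j,i)$. Put $t_{ji}=\Delta/(w_j\ell(j,i))\le1$. Since $G(e_i+t_{ji}e_j)\le\Delta$, necessity follows from (3). Conversely, let $G(u)\le\Delta$, and let $i$ attain the minimum that defines $G(u)$. Then $u_j\le t_{ji}$ for all $j\ne i$, so $Q=R_i$ passes the erasure test. Theorem 1(a) gives safety.

(b) Let $\delta=1/(1+e^\varepsilon)<1/2$. Any garbling of the estimator that swaps $i$ and $j$ with probability $\delta$ satisfies $(1-\delta)R_j\ge\delta R_i$. These inequalities are $\varepsilon$-LDP.

Conversely, let $R$ be $\varepsilon$-LDP, and let $Z$ be a square stochastic matrix with diagonal entries at least $1-\delta$. It is strictly diagonally dominant, hence invertible. Take a column $r$ of $R$, and let $k=Z^{-1}r$ have smallest entry $k_j$ and largest entry $k_i$. Then
$$r_j\le(1-\delta)k_j+\delta k_i,\qquad r_i\ge(1-\delta)k_i+\delta k_j.$$
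So $0\le(1-\delta)r_j-\delta r_i\le(1-2\delta)k_j$. Hence $Z^{-1}R$ is nonnegative, and its rows sum to one.

(c) Let $G(u)\le\Delta$, with largest entry $u_i$. For $j\ne i$, monotonicity gives $u_j\Delta_*\le G(u)\le\Delta$. So $Q=R_i$ passes the test whenever $R$ is $\log(\Delta_*/\Delta)$-LDP.

For the second implication, mutual information is at most entropy, so $G(u)\le\Gamma(w_1u_1,\dots,w_mu_m)\le\Gamma(u)$. Thus $G(e_i+te_j)\le g(t)$. Apply (3) with $t=g^{-1}(\Delta)\le1$. The asymptotics follow from (2). □

**Lemma 1** (A tangent bound). *Let $p=tg'(t)/g(t)$ with $t>0$. For all $r>0$,*
$$g(t)/g(r)\le1-p\,(1-t/r).$$

*Proof.* For $x>0$,
$$g(1/x)=\frac{\log(1+x)}x+\log\Big(1+\frac1x\Big)=\int_0^1\Big(\frac1{1+sx}+\frac1{x+s}\Big)ds.$$
So $1/g(1/x)$ is a constant multiple of a harmonic mean of positive affine functions of $x$, and is therefore concave. Bound it by its tangent at $x=1/t$ and evaluate at $x=1/r$. □

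**Proof of Theorem 3.** Here $G=\Gamma/m$ and $\Delta_*=g(1)/m$, so Theorem 1(b) covers larger budgets. By (3), a safe release is $\varepsilon$-LDP with $\varepsilon=\log(1/t)$. This settles $t=1$. For $t<1$, the cited result gives the upper bound. It remains to show that the optimal $k$-subset mechanism $R$ is safe.

We have $1\le k\le m-1$, because the sizes $0$ and $m$ carry no information. Put $d=1-t$ and $y=k/(mt)$. From $k\le\kappa+1$ and $mt\ge1$,
$$y\le1+(\varepsilon-d)/d^2. \tag{8}$$
Let $b$ be the probability, in state $1$, that $1\in A$. Let $P$ be the probability that $1\in A$ and $2\notin A$. Then
$$b=\frac{k}{k+(m-k)t},\qquad P=b\,\frac{m-k}{m-1}.$$
With $p$ as in Lemma 1, set
$$\lambda:=\frac p{1-p}=\frac{t\log(1+1/t)}{\log(1+t)}\ \ge\ \psi(t):=\sqrt{1+t}\,\log(1+1/t)\ \ge\ \varepsilon .$$
The first inequality is $\log(1+t)\le t/\sqrt{1+t}$. We prove below that
$$\text{(A)}\quad P\le p,\qquad\qquad\text{(B)}\quad bd\,(2-pd)\le1 .$$

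*(A) and (B) imply safety.* Let $\Gamma(u)\le g(t)$. By symmetry assume $u_1\ge u_2\ge\cdots$ and $u_1>0$. Put $r_j=u_j/u_1$ and $\zeta_j=(1-t/r_j)^+\in[0,d]$, with $\zeta_j=0$ if $r_j=0$.

An output $A\not\ni1$ contributes $R_1(A)$ to $u_1\mathsf D_R(u)$. An output $A\ni1$ contributes $R_1(A)(1-\max_{j\notin A}\zeta_j)$. Therefore
$$u_1\mathsf D_R(u)\ \ge\ 1-P\zeta_2-(b-P)\zeta_3 .$$
We show that the right side is at least $u_1$.

- If $\zeta_2=0$, the right side equals $1$.
- If $\zeta_2>0=\zeta_3$, then Lemma 1 and (A) give $u_1\le g(t)/g(r_2)\le1-p\zeta_2\le1-P\zeta_2$.
- If $\zeta_3>0$, the chain rule for entropy gives $\Gamma(1,r_2,r_3)=g(r_2)+\Gamma(1+r_2,r_3)\ge g(r_2)+g(t)$. By Lemma 1, $1/u_1\ge1+1/(1-p\zeta_2)$, that is, $u_1\le1-1/(2-p\zeta_2)$. The function $\zeta(2-p\zeta)$ increases on $[0,1]$, so (B) gives $u_1\le1-b\zeta_2$. This suffices because $\zeta_3\le\zeta_2$.

Theorem 1(a) now gives safety.

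*Proof of (B).* Since $bd=yd/(1+yd)$, (B) is equivalent to $yd(1-pd)\le1$. By (8), $yd\le(\varepsilon-td)/d$. From $\lambda\ge\varepsilon$ we get $1-pd\le(1+t\varepsilon)/(1+\varepsilon)$. It therefore suffices that $(\varepsilon-td)(1+t\varepsilon)\le d(1+\varepsilon)$, which rearranges to
$$\varepsilon+\varepsilon^2\le2\sinh\varepsilon+td\varepsilon .$$
This holds because $2\sinh\varepsilon\ge2\varepsilon+\varepsilon^3/3\ge\varepsilon+\varepsilon^2$.

*Proof of (A).* We need $\lambda\rho\ge1$, where
$$\rho:=\frac{1-P}P=\frac{(m-1)t}k+\frac{k-1}{m-k}.$$
With $s=\log(1+1/t)$, we have $\psi(t)=s/\sqrt{1-e^{-s}}$ and $\sqrt t\,\psi(t)=(s/2)/\sinh(s/2)$. So $\psi(t)$ decreases in $t$, while $\sqrt t\,\psi(t)$ increases.

- *$k=1$.* If $t\ge1/3$, then $\lambda\rho\ge2t\psi(t)\ge\frac23\psi(\frac13)$. If $t<1/3$, then $\rho\ge1-t>\frac23$ and $\lambda\ge\psi(\frac13)$. In both cases $\psi(\frac13)>1.6$ concludes.
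- *$k\ge2$ and $t\ge1/16$.* The arithmetic–geometric mean inequality gives $\rho\ge\sqrt{2t}$. Hence $\lambda\rho\ge\frac{\sqrt{34}}{16}\log17>1.03$.
- *$k\ge2$ and $t<1/16$.* Here $\varepsilon>2.77$ and $\rho\ge1/y+(y-1)t/2$. We show that $\rho\ge1/\varepsilon$. For $y\le1$ we have $\rho\ge1-t/2$, and for $1<y\le\varepsilon$ we have $\rho\ge1/y$. For $y>\varepsilon$, (8) gives $y-\varepsilon\le2\varepsilon t/d^2$, so
$$\frac1\varepsilon-\frac1y\le\frac{2t}{d^2y}\le\frac{(y-1)t}2 .$$
The last step uses $y(y-1)>4.9>4/d^2$. □

**Proof of Theorem 4.** Write $x_j(o)=w_jR_j(o)$, so that $I-I(R;Y)=\sum_o\Gamma(x(o))$.

*Lower bound.* Let $r_1=1/(4m)$. We first show that every $x\ge0$ satisfies
$$\sum_{i\ne j}\int_0^{r_1}\min(x_i,x_j/r)\,dr\ \le\ \Gamma(x), \tag{9}$$
where the sum is over ordered pairs. Let $x_1$ be the largest entry. The pairs with $i\ne1$ contribute at most $(m-1)r_1\sum_{i\ge2}x_i$. For $x_j>0$, the pair $(1,j)$ contributes $x_jF(x_1/x_j)$. Here $F(z)=r_1z$ for $z\le1/r_1$, and $F(z)=1+\log(r_1z)$ otherwise.

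Since $\Gamma(x)\ge\sum_{j\ge2}x_j\log(1+x_1/x_j)$, it suffices to show that $F(z)+(m-1)r_1\le\log(1+z)$ for $z\ge1$. For $z\ge1/r_1$, this follows from $\log(1/r_1)\ge\log8>5/4$. At $z=1$ it reads $1/4\le\log2$. In between, it follows from concavity of the logarithm. This proves (9).

Now let $R$ be safe, and let $r_0=\Delta/w_{\min}\le r_1$. For $r\in[r_0,r_1]$, the number $\alpha=\Delta/g(r)$ is at most $w_{\min}$, by (2). The erasure with $u_i=\alpha/w_i$, $u_j=\alpha r/w_j$ and other entries zero has loss $\Delta$. So (1) gives
$$\sum_o\min\big(x_i(o),x_j(o)/r\big)\ge\Delta/g(r).$$
Integrate over $r$, sum over pairs, and use (9) and (2):
$$I-I(R;Y)\ \ge\ m(m-1)\Delta\int_{r_0}^{r_1}\frac{dr}{r\log(4/r)} .$$
This is the bound stated in Appendix A.

*Upper bound: construction.* Let $n=\lfloor\log(1/\Delta)\rfloor$. Put $\gamma_h=\Delta/(h(h+1))$ for $1\le h<n$, and $\gamma_n=\Delta/n$. Then $\sum_{h'\ge h}\gamma_{h'}=\Delta/h$. The outputs are the pairs $(i,h)$, with joint masses
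$$x_j(i,h)=\gamma_h\quad(j\ne i),\qquad x_i(i,h)=e^h\gamma_h\quad(h<n).$$
The mass $x_i(i,n)$ is whatever remains of $w_i$, namely
$$w_i-(m-1)\Delta-\sum_{h<n}e^h\gamma_h=w_i-O(n^{-2}).$$
Take $\Delta$ small enough that this is at least $w_i/2$, that $n\ge2/w_{\min}$, and that $\Delta\le\Delta_*$. Since $\Delta\le e^{-n}$, we then have $\gamma_h\le e^{-h}x_i(i,h)$ for every $h\le n$.

*Safety.* Let $G(u)\le\Delta$ and $\alpha_j=w_ju_j$. Let $\alpha_i$ be the largest entry and $r\alpha_i$ the second largest. If $r=0$, take $Q=R_i$. Otherwise set $h=\lfloor1+\log(1/r)\rfloor$. Then $e^{-h}<r$, and (2) together with $\alpha_ig(r)\le\Delta$ gives $r\alpha_i\le\Delta/h$.

If $h\le n$, each output $(i,h')$ with $h'\ge h$ contributes at least $\gamma_{h'}/(r\alpha_i)$ to $\mathsf D_R(u)$. These contributions sum to $\Delta/(hr\alpha_i)\ge1$.

If $h>n$, then $\alpha_j\le\Delta/n$ for all $j\ne i$. We take $Q=R_i$, which requires $x_j(o)\ge\alpha_jx_i(o)/w_i$ at every output.

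- At $(i,n)$, this holds because $x_j=\Delta/n$ and $x_i\le w_i$.
- At $(i,h')$ with $h'<n$, it holds because $x_j/x_i\ge e^{-n}\ge\Delta\ge\alpha_j/w_i$.
- At every other output, $x_j\ge x_i$ and $\alpha_j\le\alpha_i\le w_i$.

Theorem 1(a) shows that $R$ is safe.

*Loss.* For $B\ge\gamma>0$,
$$\Gamma(B,\gamma,\dots,\gamma)\le(m-1)\gamma\,\big(1+\log m+\log(B/\gamma)\big).$$
Summing over the outputs gives
$$I-I(R;Y)\le m(m-1)\Delta\Big[1+\log m+\sum_{h<n}\frac1{h+1}+\frac{\log(n/\Delta)}n\Big].$$
The bracket is $\log n+O(1)=\log\log(1/\Delta)+O(1)$. □
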